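\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Paths to Nash Equilibria in the Gale-Shapley Matching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated manipulation of the men-proposing Gale-Shapley algorithm, with $n$ truthful men, $n$ strategic women and complete lists. Every Nash equilibrium of this game is known to give a matching that is stable for the true preferences. We prove that selfish play can always get there: from \emph{any} stated lists, some sequence of at most $4n^2$ profitable unilateral manipulations ends in an equilibrium. That is, the game is weakly acyclic, so randomly chosen manipulations lead to a stable matching with probability one. Best responses in random order also converge, provided that each chosen woman reports truthfully down to the partner she obtains.

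Convergence can be very slow. In some instances, one adjacent swap in one true list sets off $n^{\Omega(n)}$ manipulations with high probability when the women move in random order, whichever profitable lists they choose. If the women instead manipulate by truncating their true lists, every order of play reaches an equilibrium in $O(n^4)$ steps. Finally, weak acyclicity fails once the receiving side may have capacity two.
\end{abstract}

\section{Introduction}

In the \emph{stable marriage problem} of Gale and Shapley \cite{GS62}, each man ranks the women and each woman ranks the men. A matching is \emph{stable} if no man and woman would both rather be together than with their partners. Clearinghouses use the men-proposing Gale-Shapley algorithm (GS-M) because it finds such a matching. However, its guarantee concerns the lists that people state. A man never gains by lying \cite{DF81}, but a woman may, even if she has to list every man \cite{TST01}.

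The classical answer to this difficulty is a theorem of Roth \cite{Rot84}: if the men are truthful and the women's lists form a Nash equilibrium, then the outcome is stable for the true preferences. This answer presumes that the women arrive at an equilibrium.

Gupta, Iwama and Miyazaki \cite{GIM15} examined the game away from equilibrium, with arbitrary stated lists $Q$ and separate true lists $P$. They showed how to find every partner that a woman can obtain by changing her list, and how to test whether she can gain while keeping the outcome stable for $P$. In their motivating example, one woman's manipulation destroys a stable outcome, and a second woman replies with a manipulation of her own. We ask where such a sequence of replies leads.

Figure~\ref{fig:cycle} shows that it need not end. Say that one of the women $a,b,c$ \emph{bluffs} if she swaps her second and third choices. When $a$ alone bluffs, $b$ obtains her favourite man by bluffing too. Woman $a$ then gains by returning to the truth. This ruins $b$'s bluff and leaves her in the position that $a$ was in at the start. By symmetry, six moves bring us back to the original lists. Here another order of moves would escape, but it is not clear that an escape always exists. One move can change every couple. Moreover, reaching a stable matching is not enough, since a lie that has no effect now may be exploited later.

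\begin{figure}[ht]
\[
\begin{array}{|c|l||c|l|}
\hline
\text{Men}&P(M)&\text{Women}&P(W)\\ \hline
1& a\ d & a& 5\ 1\ 4\\
2& b\ e & b& 6\ 2\ 5\\
3& c\ f & c& 4\ 3\ 6\\
4& a\ e\ f\ c & d& 1\ 5\ 6\\
5& b\ f\ d\ a & e& 2\ 6\ 4\\
6& c\ d\ e\ b & f& 3\ 4\ 5\\ \hline
\end{array}
\qquad
\begin{array}{|c|cccccc|}
\hline
\text{Bluffing}&a&b&c&d&e&f\\ \hline
a&4&2&3&1&6&5\\
a,b&4&6&3&1&2&5\\
b&1&5&3&6&2&4\\ \hline
\end{array}
\]
\caption{True lists, to be completed arbitrarily (left), and the women's partners during the first two moves of a cycle (right).}
\label{fig:cycle}
\end{figure}

\paragraph{Our Contributions:}
Our main result is that an escape always exists. With complete lists and truthful men, every strategy is joined to a Nash equilibrium by at most $4n^2$ moves, each of which strictly benefits the woman who makes it (Theorem~\ref{thm:path}). In game-theoretic terms, the game is \emph{weakly acyclic}. Hence any process that gives each manipulation a fixed positive probability ends at a truly stable matching. The key step, Lemma~\ref{lem:round}, shows that a failed manipulation does no lasting damage if its author is always the first to correct her list.

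The path in Theorem~\ref{thm:path} uses specially chosen lists. Theorem~\ref{thm:br} shows that best responses in random order converge under a single requirement: the chosen woman must be truthful down to the partner she obtains. The rest of her list may be picked by an adversary. Note that the moves of Theorem~\ref{thm:path} need not be best responses, and those of Theorem~\ref{thm:br} need not be strictly profitable. We do not know whether both properties can be required at once.

We then turn to the speed of convergence. With complete lists, a cyclic order of play may never end, and a random order may take $n^{\Omega(n)}$ moves. Both hold whichever profitable lists are chosen, and the outcome is unstable throughout (Theorem~\ref{thm:slow}). In contrast, if the women may omit men and always move to a truncation of their true list, then every order of play ends in $O(n^4)$ steps, even with simultaneous moves (Theorem~\ref{thm:trunc}). Thus, requiring complete lists limits what a woman can gain, but it can make the market far slower to settle. Lastly, Theorem~\ref{thm:cap} shows that the main result fails for schools of capacity two.

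\paragraph{Related Work:}
Equilibria exist when women may omit men \cite{GS85} and when lists must be complete \cite{Zho91}. Teo, Sethuraman and Tan \cite{TST01} computed a woman's optimal complete list. Vaish and Garg \cite{VG17} showed that it suffices to promote one man, and that the outcome is stable if the others are truthful. Shen, Deng and Tang \cite{SDT21} computed equilibria for groups of women. Hosseini, Lisowski and Pathak \cite{HLP25} obtained equilibria of several manipulation games from stability-preserving dynamics that start at the truthful profile. Bailey \cite{Bai26} noted that strict best responses can cycle. To our knowledge, neither convergence from arbitrary stated lists nor a lower bound for random play was known.

Our results parallel the theory of \emph{decentralized} markets, where the state is a matching and a move satisfies a blocking pair. There, Knuth \cite{Knu76} found a cycle, Roth and Vande Vate \cite{RV90} proved that a path to stability always exists, and Ackermann et al.\ \cite{AGMRV11} proved exponential lower bounds by embedding a biased random walk. We also use a biased walk. Their theorems do not apply here, since our state is a profile of lists and the whole matching is recomputed after each move. For weak acyclicity and its role in learning, see \cite{You93,FM01}.

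Several of our tools have precedents. Lemma~\ref{lem:compare} is a form of the usual monotonicity of GS-M, as in the sisterhood theorem of Gonczarowski and Friedgut \cite{GF13}. Our repair operation refines the deviation used by Roth \cite{Rot84}. Lists that are truthful down to the partner arise in the minimally dishonest equilibria of Bailey and Tovey \cite{BT21}. The role of a woman's second-best proposer, used in Lemma~\ref{lem:decoy}, is familiar from \cite{KM10,VG17,SDT21}.

\section{Preliminaries}

We mostly follow the notation of \cite{GIM15}. There are $n$ men and $n$ women, and all lists are complete until Section~\ref{sec:trunc}. A \emph{strategy} $Q$ gives a list $Q(x)$ to each person $x$. The true strategy is $P$, and the men state their true lists. When we say that someone prefers one person to another, we refer to $P$. The family $\cQ_w$ consists of the strategies $(Q(-w),L)$ obtained from $Q$ by giving woman $w$ some list $L$. Two lists \emph{agree on} a set $S$ if they become equal when all men outside $S$ are deleted.

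In GS-M, a single man proposes to the best woman who has not rejected him. Each woman holds the proposer who comes first in her stated list and rejects the others. An \emph{execution} is the resulting sequence of proposals and rejections. The set of proposals and the outcome $\mu_Q$ do not depend on the order in which single men act. Among the matchings that are stable for $Q$, called \emph{$Q$-stable}, $\mu_Q$ is the best for every man and the worst for every woman according to $Q$ \cite{GI89}. We write $\mu[x]$ for the partner of $x$ in $\mu$.

A \emph{manipulation} by $w$ is a change from $Q$ to some $Q'\in\cQ_w$ such that $w$ prefers $\mu_{Q'}[w]$ to $\mu_Q[w]$. A \emph{best response} gives her the best partner attainable in $\cQ_w$. A strategy is a \emph{Nash equilibrium} if no woman has a manipulation.

Let $A_Q(w)$ be the set of men who propose to $w$; they are \emph{active} for her. Let $R_Q(w)=A_Q(w)\setminus\{\mu_Q[w]\}$, and let $\Phi(Q)=\sum_w|A_Q(w)|$, so that $n\le\Phi(Q)\le n^2$. Replacing $Q(w)$ by a list that agrees with it on $A_Q(w)$ does not change the execution. In particular, a woman with at most one active man has no manipulation.

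We say that $w$ has \emph{regret} if she prefers some man in $R_Q(w)$ to her partner. Since $R_Q(w)$ consists of the men who prefer $w$ to their partners, $\mu_Q$ is $P$-stable if and only if no woman has regret.

The \emph{honest prefix} of $w$ is the longest common prefix of $Q(w)$ and $P(w)$. She is \emph{candid} if her partner lies in it, or equivalently, if some active man does. A candid woman has no regret.

We study the following problem.

\begin{description}
\item[Problem:] Given $P$ and an arbitrary stated strategy $Q$, does a sequence of manipulations lead from $Q$ to a Nash equilibrium, and how long does uncoordinated play take to find one?
\end{description}

\section{Comparing executions and repairing lists}

\begin{lemma}\label{lem:compare}
Let $Q$ and $Q'$ be strategies, and let $\sigma$ be an initial segment of an execution on $Q$. Suppose that each woman $v$ satisfies at least one of the following conditions.
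\begin{enumerate}
\item[(i)] $Q(v)$ and $Q'(v)$ agree on the men who propose to $v$ in $\sigma$.
\item[(ii)] $v$ does not reject $\mu_{Q'}[v]$ in $\sigma$.
\end{enumerate}
Then every proposal and rejection in $\sigma$ also occurs under $Q'$.
\end{lemma}

\begin{proof}
We use induction along $\sigma$. If $m$ proposes to $v$, then every woman he prefers to $v$ has already rejected him. These rejections occur under $Q'$, so he proposes to $v$ there too.

Suppose that $v$ rejects $m$. By induction, $m$ proposes to her under $Q'$. In case (i), a man who precedes $m$ in both lists has proposed to her in $\sigma$, and hence does so under $Q'$. In case (ii), $m$ is not her final partner under $Q'$. Either way she rejects him under $Q'$.
\end{proof}

Call a change from $Q$ to $Q'\in\cQ_w$ a \emph{descent} if $\mu_{Q'}[w]\notin R_Q(w)$. Applying the lemma to a whole execution gives the following.

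\begin{corollary}\label{cor:descent}
In a descent, $A_Q(v)\subseteq A_{Q'}(v)$ for every woman $v$, so every candid woman other than the mover stays candid. A manipulation by a woman without regret is a descent and strictly increases $\Phi$.
\end{corollary}

Let $x$ be the man whom $w$ truly likes best in $A_Q(w)$. She \emph{repairs} her list by moving the prefix of $P(w)$ that ends with $x$ to the front, keeping the other men in their present order.

\begin{lemma}\label{lem:repair}
After a repair, $w$ is candid and her partner is at least as good as $x$. If she had regret, then the repair is a manipulation and strictly lengthens her honest prefix.
\end{lemma}

\begin{proof}
Stop an execution on $Q$ just before $x$ proposes to $w$. Her proposers so far are all worse than $x$, so the old and new lists agree on them. By Lemma~\ref{lem:compare}, $x$ is still rejected by every woman he prefers to $w$. Hence he is still active for $w$, and he now lies in her honest prefix. This proves the first statement. If $w$ had regret, then $x$ is better than her old partner, and he was outside her old honest prefix.
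\end{proof}

In particular, the outcome of a Nash equilibrium is $P$-stable, which is Roth's theorem. Also, repairing a best response gives a best response at which the woman is candid. We call it a \emph{candid best response}.

A manipulation by $w$ is \emph{normal} if she is candid after it, and the man directly behind her new partner in her new list is active for her. We call this man the \emph{decoy}. Any manipulation can be turned into a normal one that is at least as good: first repair the new list, and then move the inactive men behind her partner to the end. A decoy exists, since with only one active man her list would not affect the outcome.

\begin{lemma}\label{lem:decoy}
Suppose that $w$ has no regret at $Q$, and that $Q'$ is a normal manipulation by $w$ with decoy $s$. Then $s\in R_Q(w)$.
\end{lemma}

\begin{proof}
Let $\mu=\mu_Q$ and $\nu=\mu_{Q'}$. Let $C$ be the set of women whose partners in $\mu$ and $\nu$ differ, so $w\in C$. By Corollary~\ref{cor:descent}, $\mu[v]\in R_{Q'}(v)$ for each $v\in C$. Let $d(v)$ be the member of $R_{Q'}(v)$ who comes first in $Q'(v)$. Then $d(w)=s$. For $v\in C\setminus\{w\}$, the man $d(v)$ equals $\mu[v]$ or precedes him in $Q(v)$, so $d(v)\notin R_Q(v)$.

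Suppose that $s\notin R_Q(w)$. Then each $v\in C$ rejects $d(v)$ under $Q'$ but not under $Q$. Thus $d(v)$ has different partners in $\mu$ and $\nu$, and $\nu[d(v)]\in C$. The map $v\mapsto\nu[d(v)]$ on $C$ therefore has a cycle. Modify $\nu$ by matching each woman $v$ on this cycle to $d(v)$. Some men gain and none loses. A man who prefers a woman $v$ to his new partner belongs to $R_{Q'}(v)$, and so comes after her new partner in $Q'(v)$. Hence the new matching is $Q'$-stable, contradicting the man-optimality of $\nu$.
\end{proof}

\section{Algorithm for reaching a Nash equilibrium}

Algorithm~\ref{alg:path} has two stages. The first removes all regret. The second consists of \emph{rounds}. In each round, one woman, the \emph{initiator}, manipulates, and the resulting regret is removed, with priority given to her. By Lemma~\ref{lem:repair}, every move is a manipulation and every run of repairs is finite. Each round begins and ends with a $P$-stable outcome.

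\begin{algorithm}[ht]
\KwIn{True strategy $P$ and stated strategy $Q$.}
\KwOut{A sequence of manipulations ending in a Nash equilibrium.}
\While{some woman has regret}{one such woman repairs her list\;}
\While{some woman $w$ has a manipulation}{
 $w$ makes a normal manipulation\;
 \While{some woman has regret}{
  \eIf{$w$ has regret}{$w$ repairs her list\;}{any woman with regret repairs her list\;}
 }
}
\caption{Path to a Nash equilibrium}
\label{alg:path}
\end{algorithm}

A repair by another woman may ruin the initiator's manipulation, and with it the gains of earlier rounds. The next lemma shows that such a loss lasts only until the initiator moves again.

\begin{lemma}\label{lem:round}
Consider a round that starts at $Q$ with initiator $w$. Let $Q^1$ be the strategy after her manipulation, and $Q^2,\dots,Q^t$ the strategies after the successive repairs. For every $j$, the following hold.
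\begin{enumerate}
\item[(a)] $Q^j(w)$ agrees with $Q^1(w)$ on $R_Q(w)$. For $v\ne w$, $Q^j(v)$ agrees with $Q(v)$ on $A_Q(v)$.
\item[(b)] $\mu_Q[w]\in A_{Q^j}(w)$.
\item[(c)] If $w$ has no regret at $Q^j$, then $A_Q(v)\subseteq A_{Q^j}(v)$ for every woman $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_v=\mu_Q[v]$. As nobody has regret at $Q$, $x_v$ is the man whom $v$ likes best in $A_Q(v)$.

Let $\sigma$ be an execution on $Q^1$ stopped just before $x_w$ proposes to $w$, or the whole execution if he never does. Apply Lemma~\ref{lem:compare} from $Q^1$ to $Q$, using (ii) for $w$ and (i) for the others. It shows that every proposal in $\sigma$ occurs under $Q$. The man $\mu_{Q^1}[w]$ is better than $x_w$, so he is not in $A_Q(w)$. Therefore $\sigma$ is not the whole execution, and in $\sigma$ the man $x_w$ is rejected by every woman he prefers to $w$. Moreover, the proposers to $w$ in $\sigma$ lie in $R_Q(w)$, and the proposers to any other woman $v$ lie in $A_Q(v)$.

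Assume (a) for some $j$. Then Lemma~\ref{lem:compare} applies to $\sigma$, from $Q^1$ to $Q^j$, with (i) for every woman. This gives (b). If $w$ has no regret at $Q^j$, then by (b) her partner is at least as good as $x_w$, so he is not in $R_Q(w)$. Now apply Lemma~\ref{lem:compare} to a whole execution, from $Q$ to $Q^j$, using (ii) for $w$ and (i) for the others. This gives (c).

It remains to prove (a) by induction. It is clear for $j=1$. Let $v$ be the woman who repairs at $Q^j$. If $v=w$, then $x_v$ is active for her by (b). If $v\ne w$, then $w$ has no regret by the priority rule, so $x_v$ is active for $v$ by (c). Thus the repair moves only men who are at least as good as $x_v$, and it leaves the order on $R_Q(v)$ unchanged. If $v\ne w$, then $x_v$ already precedes all of $R_Q(v)$, so the order on $A_Q(v)$ is unchanged as well.
\end{proof}

\begin{lemma}\label{lem:candid}
At the end of a round, $\Phi$ is at least as large as at the start, and the initiator is candid. Any other woman who was candid at the start has not moved and is still candid.
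\end{lemma}

\begin{proof}
We keep the notation above. The statement about $\Phi$ follows from (c). Let $v\ne w$ be candid at $Q$. She can move only when $w$ has no regret. At such a time $x_v$ is active for her by (c), so she is candid and has no regret. Hence she never moves, and she is candid at $Q^t$.

Let $s$ be the decoy of $w$. By Lemma~\ref{lem:decoy}, $s\in R_Q(w)$, so $s$ is worse than $x_w$. The list $Q^1(w)$ consists of a prefix of $P(w)$, then $s$, then the other men. By (b), each repair by $w$ extends this prefix without including $s$, so her list keeps this form. At $Q^t$, both $s$ and $x_w$ are active for her by (c). Her partner is therefore $s$ or a man in the prefix. As she has no regret, he is not $s$.
\end{proof}

\begin{theorem}\label{thm:path}
Suppose that lists are complete and the men are truthful. From any stated strategy, Algorithm~\ref{alg:path} reaches a Nash equilibrium after at most $4n^2$ manipulations. The final matching is $P$-stable.
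\end{theorem}

\begin{proof}
Call a repair \emph{ordinary} unless it is made by the initiator of the current round. By Lemma~\ref{lem:candid}, a woman who has been an initiator is candid at the start of every later round, and never again makes an ordinary repair. Until she first becomes an initiator, her list changes only by ordinary repairs, each of which lengthens her honest prefix. Hence there are at most $n^2$ ordinary repairs.

An initiator is candid just after each of her own moves. So each of her repairs directly follows an ordinary repair, and there are at most $n^2$ of them. For the same reason, at most $n^2$ rounds contain a repair. A round without repairs strictly increases $\Phi$, by Corollary~\ref{cor:descent}, and no round decreases it. So there are at most $n^2$ such rounds. Adding the four bounds gives $4n^2$. At termination, no woman has a manipulation or regret.
\end{proof}

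The path can be computed in polynomial time, because all partners attainable by a woman, with lists that attain them, can be found in $O(n^3)$ time \cite{GIM15}.

\begin{corollary}
Suppose that, while the strategy is not a Nash equilibrium, a manipulation is drawn at random, each having conditional probability at least some fixed $\varepsilon>0$. Then a Nash equilibrium is reached with probability one.
\end{corollary}

\begin{proof}
After any history, the process ends within $4n^2$ further moves with probability at least $\varepsilon^{4n^2}$.
\end{proof}

We note two extensions of Theorem~\ref{thm:path}. First, the two sides may have different sizes, both at most $n$. A woman without proposers does not move. A descent preserves the set of matched people, since the number of couples is fixed and proposals are only added, so the proof of Lemma~\ref{lem:decoy} is unaffected.

Second, the men may also start from false lists. A man who can gain can do so by switching to the truth, after which he never gains by moving again \cite{DF81}. Running the algorithm before and after each such switch gives a path of length $O(n^3)$ to an equilibrium of all the players. Its outcome is stable for the men's stated lists and the women's true lists.

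Our lemmas also give a dynamic justification for the notion introduced in \cite{GIM15}. There, a manipulation is called \emph{$P$-stable} if its outcome is, and a \emph{$P$-stable Nash equilibrium} is a strategy with no such manipulation.

\begin{proposition}
Suppose that every move is a $P$-stable manipulation or a repair by a woman with regret. Then any sequence of moves has length at most $2n^2$. A maximal sequence ends in a $P$-stable Nash equilibrium with a $P$-stable outcome.
\end{proposition}

\begin{proof}
Until the outcome is first $P$-stable, all moves except possibly the last are repairs, so there are at most $n^2+1$ of them. Afterwards nobody ever has regret, and each move increases $\Phi$. This allows at most $n^2-n$ more moves. The last statement holds because no move is available at the end.
\end{proof}

\section{Best responses in random order}

\begin{theorem}\label{thm:br}
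Start from any strategy. At each step, choose a woman independently and uniformly at random, and let her submit a candid best response, selected by any rule that depends only on the past. With probability one, there is a step after which the matching is constant and $P$-stable, and every strategy visited is a Nash equilibrium.
\end{theorem}

\begin{proof}
The chosen woman is candid after her step and is no worse off. We use two facts.
\begin{enumerate}
\item[(1)] If she was already candid, then her step is a descent. Indeed, her new partner is at least as good as all her former proposers.
\item[(2)] If her step is not a descent, then her honest prefix grows. Indeed, her new partner was active before. By (1) she was not candid, so he was outside her old honest prefix.
\end{enumerate}

Number the women $w_1,\dots,w_n$. Let $S_0$ be the empty sequence, and let $S_j$ consist of $n+1$ copies of the sequence $(S_{j-1},w_j)$.

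\begin{claim}
From any strategy, if the women are chosen according to $S_j$, then $w_1,\dots,w_j$ are all candid at the end.
\end{claim}

\begin{proof}
By induction, $w_1,\dots,w_{j-1}$ are candid just before each of the $n+1$ steps of $w_j$. Her honest prefix cannot grow $n+1$ times, so by (2) one of these steps is a descent. After it, $w_1,\dots,w_j$ are all candid by Corollary~\ref{cor:descent}. Only these women are chosen in $S_j$, so by (1) they stay candid.
\end{proof}

With probability one, $S_n$ occurs as a block of consecutive choices. From then on all women are candid, the outcome is $P$-stable, and every step is a descent. The sets of active men only grow, so they are eventually constant, and they determine the matching. Each profitable step increases $\Phi$, so there are at most $n^2$ of them. Whenever the strategy is not an equilibrium, the next step is profitable with probability at least $1/n$. Hence the expected number of remaining visits to non-equilibria is at most $n^3$, and this number is finite almost surely.
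\end{proof}

\section{Slow convergence with complete lists}

In this section, a chosen woman who has a manipulation makes one, selected arbitrarily. Otherwise she keeps her list.

\begin{theorem}\label{thm:slow}
Let $n\ge18$ and $p=\lfloor n/18\rfloor$. There is a true strategy $P$ that is a Nash equilibrium, and a strategy $Q$ obtained by swapping two adjacent men in one list, such that the following hold for play starting at $Q$.
\begin{enumerate}
\item[(a)] If the women are chosen in a certain fixed cyclic order, the outcome is never $P$-stable.
\item[(b)] If they are chosen independently and uniformly at random, then with probability at least $1-2/p$, more than $p^{\,p-1}$ manipulations occur before the outcome is first $P$-stable.
\end{enumerate}
Moreover, every manipulation that can occur during play is a best response.
\end{theorem}

\begin{proof}
Let $r=\lfloor n/9\rfloor$. There are three \emph{groups}, indexed by $g$ modulo $3$. Group $g$ has men $b_{g,i},y_{g,i},s_{g,i}$ and women $w_{g,i},a_{g,i}$ for $1\le i\le r$, women $c_{g,i}$ for $1\le i<r$, and a woman $u_g$. Write $t_g=s_{g,r}$. The true lists begin as follows and are completed arbitrarily.
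\[
\begin{array}{rl@{\qquad}rl}
y_{g,i}:& w_{g,i},\ u_g,\ a_{g,i} & w_{g,i}:& b_{g,i},\ y_{g,i},\ s_{g,i}\\
b_{g,i}:& a_{g,i},\ w_{g,i} & a_{g,i}:& y_{g,i},\ b_{g,i}\\
s_{g,i}:& w_{g,i},\ c_{g,i}\quad(i<r) & c_{g,i}:& s_{g,i},\ t_g\\
t_g:& w_{g,r},\ c_{g,1},\dots,c_{g,r-1},\ u_{g+1},\ u_{g+2} & u_g:& t_{g+1},\ y_{g,1},\dots,y_{g,r},\ t_{g+2}
\end{array}
\]
The remaining people form $n-9r$ couples who rank each other first and play no role.

A list of $w_{g,i}$ is \emph{plain} if $y_{g,i}$ precedes $s_{g,i}$. It is a \emph{bluff} if $b_{g,i},s_{g,i},y_{g,i}$ appear in this order. A strategy is \emph{regular} if every $w_{g,i}$ has a list of one of these kinds and everyone else is truthful. A group is \emph{on} if it contains a bluffer, and \emph{off} otherwise. Its \emph{first} bluffer is the one with the smallest index $i$. A regular strategy is \emph{live} if one or two groups are on. In that case there is a unique $g$ such that $g$ is on and $g+2$ is off. We call it the \emph{rear} group.

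\begin{claim}\label{cl:outcome}
In a regular strategy, each $w_{g,i}$ with a plain list obtains $y_{g,i}$. A bluffer $w_{g,i}$ either \emph{succeeds} and obtains $b_{g,i}$, or \emph{fails} and obtains $s_{g,i}$. In a live strategy, the only failure is the first bluffer of the rear group. If all groups are on, the first bluffer of each group fails.
\end{claim}

\begin{proof}
We first run GS-M inside each group, postponing any proposal by $t_g$ to $u_{g+1}$. A woman with a plain list rejects $s_{g,i}$. A bluffer rejects $y_{g,i}$, who goes to $u_g$. Whenever $u_g$ rejects $y_{g,i}$, he displaces $b_{g,i}$ at $a_{g,i}$, and then $b_{g,i}$ displaces $s_{g,i}$ at $w_{g,i}$.

If $g$ is off, all the men $s_{g,i}$ are rejected. Then $t_g$ is rejected by every $c_{g,i}$ and is waiting to propose to $u_{g+1}$, while $u_g$ has no proposer. If $g$ is on with first bluffer $w_{g,j}$, then $u_g$ holds $y_{g,j}$, and $s_{g,j}$ is the only one of the men $s_{g,i}$ who is not rejected. So $t_g$ is held by $w_{g,r}$ if $j=r$, and by $c_{g,j}$ otherwise. Nobody in the group is single.

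If all groups are on, the execution is over. If all are off, each $t_g$ settles at $u_{g+1}$. Otherwise, let $g$ be the rear group. The man $t_{g+2}$ is rejected by $u_g$ and accepted by $u_{g+1}$. If group $g+1$ is on, he displaces the man held there. Its first bluffer then succeeds, and $t_{g+1}$ is rejected by every $c_{g+1,i}$. Whether group $g+1$ is on or off, $t_{g+1}$ now proposes to the single woman $u_{g+2}$, and the execution ends.
\end{proof}

\begin{claim}\label{cl:moves}
In a live strategy with rear group $g$ and failed bluffer $w_{g,j}$, the manipulations are exactly the following:
\begin{itemize}
\item $w_{g,j}$ adopts a plain list;
\item a woman $w_{g+1,i}$, or a woman $w_{g,i}$ with $i>j$, changes from a plain list to a bluff.
\end{itemize}
\end{claim}

\begin{proof}
If a list of $w_{h,i}$ is neither plain nor a bluff, then $s_{h,i}$ precedes both $b_{h,i}$ and $y_{h,i}$. Since he always proposes to her, such a list gives her neither of those two men and cannot be profitable. All other changes by $w_{h,i}$ give regular strategies, so Claim~\ref{cl:outcome} decides them as stated. In particular, a new bluffer in group $g+2$ fails: either all groups are then on, or her group becomes the rear group.

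Each of the women $a_{h,i}$, $c_{h,i}$, $u_{g+1}$ and $u_{g+2}$ either has her favourite man or has only one proposer. It remains to consider $u_g$. Whatever her list, she receives proposals from $t_{g+2}$ and from the men $y_{g,i}$ of the bluffers in her group. Her present partner is the best of these. We can let all of them propose to her before anyone she rejects moves on. If she keeps some $y_{g,i}$, the execution ends as in Claim~\ref{cl:outcome}, with $i$ in place of $j$. If she keeps $t_{g+2}$, then $t_g$ is released and proposes to $u_{g+1}$. When group $g+1$ is off, he stays there and $t_{g+1}$ settles at $u_{g+2}$. When it is on, he is rejected and settles at $u_{g+2}$. In no case does $u_g$ receive another proposal, so she cannot gain.
\end{proof}

At $P$, a lone bluffer would fail, and each woman $a_{g,i}$, $c_{g,i}$, $u_g$ has her favourite man or only one proposer. So $P$ is a Nash equilibrium. Let $Q$ be obtained by swapping $y_{0,r}$ and $s_{0,r}$ in the list of $w_{0,r}$. By Claim~\ref{cl:moves}, play from $Q$ stays live until no bluffer is left, and every manipulation is a best response. A live strategy has an unstable outcome, because the failed bluffer has regret.

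For (a), choose the women $w_{g,i}$ group by group in the cyclic order $1,0,2$, with increasing $i$ inside each group. The other women may be placed anywhere. By Claim~\ref{cl:moves}, all of group $1$ start to bluff, group $0$ stops, all of group $2$ start, group $1$ stops, all of group $0$ start, group $2$ stops, and so on forever.

For (b), let $N_k$ be the number of bluffers after $k$ manipulations, with $N_k=0$ once play has ended. The next mover is uniform among the women who have a manipulation. If $1\le N_k\le p$, then exactly one of them decreases $N_k$, and at least $r-N_k\ge p$ of them increase it. Put $F_k=p^{-\min(N_k,\,p+1)}$. In this range, the conditional expectation of $F_{k+1}/F_k$ is at most
\[
\frac1{p+1}\cdot p+\frac p{p+1}\cdot\frac1p=1 .
\]
If $N_k>p$, then $F_{k+1}\le p^{-p}$. If $N_k=0$, then $F_{k+1}=F_k=1$. Since $N_0=1$, we obtain
\[
\Pr[N_T=0]\le \mathbb{E}[F_T]\le \frac1p+Tp^{-p}.
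\]
Taking $T=p^{\,p-1}$ completes the proof.
\end{proof}

\section{Fast convergence with truncations}\label{sec:trunc}

Now let the women omit men from their stated lists. True lists are still complete, and being single is the worst outcome. A woman rejects every man she omits, and such a man cannot block with her in the stated strategy. Lemma~\ref{lem:compare} remains valid, because in case (i) an omitted proposer is omitted from both lists. A \emph{truncation} is a prefix of a true list.

It is known that truncations suffice for best responses \cite{RV91}. Indeed, suppose that $x$ proposes to $w$ under some strategy in $\cQ_w$, and let her use the truncation that ends with $x$. If she were single, then $x$ would still propose to her by Lemma~\ref{lem:compare}, which is impossible. So she obtains $x$ or a better man. Consequently, a strategy with no profitable truncation is a Nash equilibrium, and its outcome is $P$-stable.

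\begin{theorem}\label{thm:trunc}
Suppose that at each step a nonempty set of women change their lists, each to a truncation that would be a manipulation if she moved alone. From any strategy, play ends after $O(n^4)$ steps. If all the women's initial lists are truncations, it ends after at most $2n^3$ steps.
\end{theorem}

\begin{proof}
There are at most $n$ steps in which some woman abandons a list that is not a truncation. They divide play into at most $n+1$ \emph{epochs}. It suffices to show that a woman moves at most $2n^2$ times in an epoch.

Within an epoch, a woman whose list is not a truncation does not move. We may therefore replace her true list by one that begins with her stated list. Now all lists are truncations. Let $Q_t$ be the strategy at time $t$.

\begin{claim}
If $v$ is single in $\mu_{Q_t}$, then every list that she adopts from time $t$ to the end of the epoch is longer than $Q_t(v)$.
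\end{claim}

\begin{proof}
Let $\mathcal F$ consist of $Q_t$ and the strategies $(Q_k(-w),Q_{k+1}(w))$, for all moves by women $w$ at times $k\ge t$ in the epoch. For each woman $w$ who is matched under some $F\in\mathcal F$, let $\beta(w)$ be her best partner over all these strategies. Let $B$ be the set of women $w$ for whom $\beta(w)$ exists and is listed in $Q_t(w)$. Then $B$ contains every woman matched in $\mu_{Q_t}$.

Let $w\in B$. Each list that she adopts is a truncation containing one of her partners under $\mathcal F$, so it contains $\beta(w)$. Hence $\beta(w)$ is listed in $F(w)$ for every $F\in\mathcal F$. Since $\mu_F$ is $F$-stable, it matches $\beta(w)$ to $w$ or to a woman he prefers. Thus $\beta(w)$ is matched under every $F\in\mathcal F$, and $w$ is the worst of his partners.

It follows that $\beta$ is an injection from $B$ into the men matched in $\mu_{Q_t}$. By counting, $B$ is exactly the set of women matched in $\mu_{Q_t}$. So $v\notin B$, and all her partners under $\mathcal F$ lie beyond the end of $Q_t(v)$. Every list that she adopts contains one of them.
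\end{proof}

By the claim, the lists that a woman abandons while single have strictly increasing lengths, all less than $n$. So she moves at most $n$ times while single. A matched woman cannot gain by lengthening her list: the current matching stays stable for the stated lists, and GS-M gives her the worst of her stable partners. Hence her other moves shorten her list, and at most $n-1$ of them occur in a row. In total she moves at most $n+(n+1)(n-1)\le2n^2$ times.
\end{proof}

\section{Schools of capacity two}

We return to complete lists, and replace the men by students and the women by schools. A school holds the applicants who come first in its stated list, up to its capacity. It values a set of students additively. As noted after Theorem~\ref{thm:path}, the game is weakly acyclic when all capacities are one, even if there are spare seats.

\begin{theorem}\label{thm:cap}
There is an instance with $15$ students, spare seats and capacities at most two, in which no sequence of manipulations from the true strategy reaches a Nash equilibrium.
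\end{theorem}

\begin{proof}
For each $g$ modulo $3$, take students $b_g,y_g,y'_g,s_g,s'_g$, a school $H_g$ of capacity two, and schools $a_g,a'_g,c_g,e_g,e'_g$ of capacity one. The students' lists begin as follows.
\[
\begin{gathered}
b_g:\ a_g,\ a'_g,\ c_g,\ H_g,\ e_g,\qquad y_g:\ H_g,\ a_g,\qquad y'_g:\ H_g,\ a'_g,\\
s_g:\ H_g,\ c_{g+1},\qquad s'_g:\ H_g,\ e'_g .
\end{gathered}
\]
Each student is the favourite of the last school shown in his list. School $H_g$ gives $b_g,y_g,y'_g,s_g,s'_g$ the values $10,4,3,2,1$, and gives the other students distinct values between $0$ and $1$.

While the schools of capacity one are truthful, each of them either has its favourite student or has at most one applicant. Hence they never manipulate. Suppose that an equilibrium is reached. Observe that $b_g$ applies to $H_g$ exactly when $H_g$ has rejected both $y_g$ and $y'_g$, and $H_{g-1}$ has rejected $s_{g-1}$. Also, $H_g$ can always secure $\{y_g,y'_g\}$ by ranking them first. So in equilibrium it holds this pair unless $b_g$ applies.

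Some $b_g$ does not apply to $H_g$. Otherwise, each $H_g$ rejects $y_g$ and $y'_g$ before $b_g$ arrives, so it ranks both $s_g$ and $s'_g$ above them. It then cannot reject $s_g$ before $b_g$ arrives, and none of the three arrivals can be the first.

Thus some $H_g$ holds $\{y_g,y'_g\}$. It ranks both above $s_g$, so it rejects $s_g$ whatever the other schools state. Then $H_{g+1}$ can obtain $\{b_{g+1},s_{g+1}\}$ with a list that begins $b_{g+1},s_{g+1},s'_{g+1}$. This is its best attainable pair, so it holds this pair in equilibrium. As $s_{g+1}$ is not rejected, $b_{g+2}$ does not apply to $H_{g+2}$, which therefore holds $\{y_{g+2},y'_{g+2}\}$. Repeating the argument from $g+2$ shows that $H_g$ holds $\{b_g,s_g\}$, a contradiction.
\end{proof}

\end{document}
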